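# SOLVING GAMES IN BOUNDED TIME BY A DIFFERENTIAL EQUATION THAT SEES ONLY THE PAYOFFS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Brown–von Neumann equation uses only the current mixed strategy $y$ and the payoff vector $Ay$. For each $n\ge4$ we construct an equation that uses the same information, has speed at most 1, and reaches an exact optimal strategy by the time $10\sqrt{n\ln 2n}$. It does so from every initial strategy, in every symmetric $n\times n$ game with entries in $[-1,1]$. Its right-hand side is smooth away from the solutions of the game. The proof rests on an imitation theorem for compact families of games with $n\ge4$ strategies: every continuous, payoff-improving, inward-pointing dynamics that reads the whole matrix can be imitated, to any accuracy and without loss of speed, by one that reads only $y$ and $Ay$. The fields oscillate rapidly and are not proposed as numerical algorithms.

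2020 *Mathematics Subject Classification.* 91A05, 91A22, 34C29, 93D40.

*Key words and phrases.* Symmetric matrix game, Brown–von Neumann equation, finite-time convergence, payoff-based dynamics, Steiner point.

## 1. Introduction

Matrix games and linear programs reduce to symmetric games, and Brown and von Neumann [2] proposed to solve these by a differential equation. Their equation has no memory, does not depend on time, and sees the matrix only through the current payoffs. For this reason it later became a basic model of evolutionary game theory [3], [4]. However, it approaches the solutions only as $t\to\infty$.

Gelashvili, Tutberidze and Iordanishvili [1] obtained an exact optimal strategy in finite time by alternating this equation with motions of unit speed. Those motions are computed from rows of the matrix, and no time bound common to all games is given. Other methods also use more than the payoffs. The finite gradient flow for linear programs in [5] uses the active constraints. The fixed-time saddle-point flows in [6] use second derivatives and require strict convexity-concavity. The dynamics in [7] keep auxiliary variables in order to estimate derivatives. Restrictions on information are known to limit what game dynamics can achieve [8].

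We show that the information used by Brown and von Neumann suffices for the aim of [1]. One equation solves all normalized symmetric games of a given size $n\ge 4$, degenerate ones included, within a time that depends only on $n$. The reason is general: for payoff-improving motions, the current payoffs are as good as the whole matrix, up to an arbitrarily small error.

Several ideas come from elsewhere. Sensing an unknown slope by oscillation is the principle of extremum seeking [9], [10], where explicit time or an auxiliary state is available. Nested fast oscillations are the technique of convex integration [11]. Passing from pointwise descent directions to a feedback is due to Artstein [12]. Following Steiner points of nested convex sets, with the length controlled by mean width, is taken from [13]. The new step is to show that nested oscillations in an autonomous equation can compute any continuous function of the unknown matrix.

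Throughout, $Y\subset\mathbb R^n$ is the simplex of mixed strategies, $\bar y$ is its centre, $V=\{v:\sum v_i=0\}$, and $|\cdot|$ is the Euclidean norm. A *symmetric game* is a skew-symmetric matrix $A$. For any square matrix $A$ put
$$O(A)=\{y\in Y:\max_i(Ay)_i=y\cdot Ay\}.$$
This set is nonempty by Nash's theorem. For a symmetric game it is the set of optimal strategies.

## 2. The Brown–von Neumann Method and Its Limitations

For a strategy $y$ and a payoff vector $u$ put
$$\varphi_i=\max\{0,u_i-y\cdot u\},\qquad \Phi=\Big(\sum_i\varphi_i^2\Big)^{1/2}.$$
When $u=Ay$ we write $\Phi(y)$. The equation of [2] is
$$\dot y=\varphi-y\sum_i\varphi_i,\qquad u=Ay. \tag{1}$$
No change of time with bounded speed can make it terminate in all games.

**Proposition 2.1.** *Suppose a symmetric game has a unique optimal strategy, with all components positive. Then every nonconstant trajectory of* (1) *has infinite length.*

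*Proof.* Skew-symmetry gives $\dot\Phi=-\Phi\sum\varphi_i\le-\Phi^2$. Hence $\Phi\to0$, the trajectory tends to the optimal strategy, and $\int_0^\infty\sum\varphi_i\,dt=\infty$. At each moment some $\varphi_i$ vanishes, so $|\dot y|\ge(\min_i y_i)\sum\varphi_i$. □

## 3. Idea of the Proposed Method and Its Characteristics

Let $\Omega=\{(y,u)\in Y\times\mathbb R^n:\Phi>0\}$. For $(y,u)\in\Omega$ define the set of permitted velocities
$$C(y,u)=\{v\in V:\ |v|<1,\ \ u\cdot v>0,\ \ v_i>0\text{ whenever }y_i=0\}.$$
The condition $u\cdot v>0$, which (1) also satisfies, says that the motion improves the payoff against the current strategy. Each $C(y,u)$ is convex. It is nonempty, since it contains $(z-y)/2$ for any interior $z\in Y$ close to a best response. The graph of $C$ is open in $\Omega\times V$.

A *payoff field* is a map $F:Y\times\mathbb R^n\to V$ that is $C^\infty$ on $\Omega$, satisfies $F(y,u)\in C(y,u)$ there, and vanishes elsewhere. We study absolutely continuous solutions of
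$$\dot y=F(y,Ay),\qquad y(0)=y_0. \tag{2}$$
A solution starting outside $O(A)$ stays in $Y$ and is unique until it meets $O(A)$. Since the speed is bounded, it either continues forever outside $O(A)$ or arrives at a point of $O(A)$ at a finite moment.

Let $\mathcal N$ be the set of matrices with $|a_{ij}|\le1$ and $v\cdot Av\le0$ for $v\in V$. These are the normalized stable games of [4]. They include all symmetric games with entries in $[-1,1]$.

**Theorem 3.1.** *Let $n\ge4$ and $0<\varepsilon\le1/10$. There is a payoff field $F=F_\varepsilon$ such that, for every $A\in\mathcal N$ and $y_0\in Y$, the solution of* (2) *reaches a point of $O(A)$ at a moment*
$$\tau\le10\sqrt{n\ln2n}$$
*and remains there. Moreover, each $A\in\mathcal N$ has a point $s_A\in O(A)$ for which*
$$\tau\le|y_0-s_A|+o(1)\qquad(\varepsilon\to0),$$
*uniformly in $y_0$ for fixed $A$.*

If the solution of the game is unique, the second estimate is asymptotically the best possible at unit speed, even for someone who knows that solution in advance. We do not claim that the order $\sqrt{n\ln n}$ is optimal. A game with fewer than four strategies can be handled by repeating a strategy.

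We first design a field that may read $A$, and then remove this dependence by the following theorem. For a compact set $\mathcal A$ of matrices put
$$Z=\{(y,A)\in Y\times\mathcal A:y\notin O(A)\}.$$

**Theorem 3.2 (imitation).** *Let $n\ge4$, and let $\mathcal A$ be any compact set of $n\times n$ matrices. Let $G:Z\to V$ be continuous with $G(y,A)\in C(y,Ay)$. Let $\omega(y,A):V\to\mathbb R^m$ be linear maps depending continuously on $(y,A)\in Z$, and let $\varepsilon>0$. Then there is a payoff field $F$ such that*
$$\left|\int_0^t\omega(y,A)\big(\dot y-G(y,A)\big)\,dt'\right|\le\varepsilon(1+t) \tag{3}$$
*for every $A\in\mathcal A$ and every solution of* (2) *that avoids $O(A)$ on $[0,t]$.*

When $\omega$ is the identity, (3) says that $y$ satisfies the integral form of $\dot y=G(y,A)$ up to a small error. In general $\omega$ may be unbounded near $O(A)$. This lets us control the trajectory all the way to its end.

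A common time bound forces a discontinuity at the solutions. Indeed, a continuous field vanishing outside $\Omega$ has $F(y,0)=0$, so its speed in the game $\lambda A$ tends uniformly to zero as $\lambda\to0$. If the time may depend on the game, continuity can be kept.

**Theorem 3.3.** *For $n\ge4$ there is a continuous map $F:Y\times\mathbb R^n\to V$ with the following property. In every symmetric game with entries in $[-1,1]$, equation* (2) *has a unique forward solution in $Y$ from each $y_0$. This solution reaches an optimal strategy in finite time and remains there.*

## 4. Geometrical Interpretation

Choose two velocities $v_0,v_1$ and a linear function $\theta=\xi\cdot y+\eta\cdot u$. Cut the space of pairs $(y,u)$ into thin strips of equal width by level sets of $\theta$, and prescribe $v_0$ and $v_1$ in alternate strips.

In the game $A$, the velocity $v_i$ changes $\theta$ at the rate $a_i=\xi\cdot v_i+\eta\cdot Av_i$. If both rates are positive, the times spent in the two kinds of strips are proportional to $1/a_0$ and $1/a_1$. The mean velocity is therefore
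$$\frac{a_1v_0+a_0v_1}{a_0+a_1}.$$
It depends on $A$, although the strips do not.

Each strip can now be filled with a much finer system of strips. With three independent directions available, this operation adds, multiplies and divides the ratios of occupation times. This is where $n\ge4$ is used. Polynomial approximation then produces any desired dependence on $A$.

## 5. Construction of the Differential Equation

Put $d=\dim V\ge3$. Fix a compact set $\mathcal B$ of linear maps $B:V\to\mathbb R^n$. A *pattern* is a bounded smooth map $f:V\times\mathbb R^n\to V$. Its *$B$-motions* are the solutions, from arbitrary initial points, of
$$\dot z=f(z,w),\qquad \dot w=B\dot z.$$
Below, $P\subset V$ is compact and convex, $0\notin P$, and $P_\delta$ is the closed $\delta$-neighbourhood of $P$ in $V$.

**Definition 5.1.** A continuous map $g:\mathcal B\to P$ is *realizable in $P$* if for every $\delta>0$ there are a pattern with values in $P_\delta$ and a constant $c$ such that
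$$|z(t)-z(0)-t\,g(B)|\le\delta t+c \tag{4}$$
for all $B\in\mathcal B$, all $B$-motions and all $t\ge0$.

Constant maps are realizable, and so are uniform limits of realizable maps. Realizability is preserved when $P$ is enlarged.

A pair $(\xi,\eta)$ is a *clock* for $P$ if
$$a_B(v)=\xi\cdot v+\eta\cdot Bv>0\qquad(v\in P,\ B\in\mathcal B).$$

**Proposition 5.2.** *Let $g_0,g_1$ be realizable in $P$, let $(\xi,\eta)$ be a clock for $P$, and let $t_0,t_1>0$. Put $\mu_i(B)=t_i/a_B(g_i(B))$. Then*
$$g=\frac{\mu_0g_0+\mu_1g_1}{\mu_0+\mu_1}$$
*is realizable in $P$.*

*Proof.* There are $\alpha,\beta>0$ such that $\alpha\le a_B\le\beta$ on $P_\delta$ for all $B$ and all small $\delta$. Take patterns $f_0,f_1$ satisfying (4) for $g_0,g_1$, with such a $\delta$ and a common $c$. Let $R\ge(c+1)/\delta$.

Choose a smooth periodic function $\chi:\mathbb R\to[0,1]$ whose period consists of an interval of length $Rt_0$ where $\chi=0$, an interval of length $Rt_1$ where $\chi=1$, and two gaps of length 1. Set
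$$\theta=\xi\cdot z+\eta\cdot w,\qquad f=(1-\chi(\theta))f_0+\chi(\theta)f_1.$$
The values of $f$ lie in $P_\delta$, so $\alpha\le\dot\theta\le\beta$ along every $B$-motion.

The constants in the following $O$-terms do not depend on $\delta$, $R$, $B$ or the motion. Crossing the interval where $\chi=i$ takes a time $s_i\le Rt_i/\alpha$. By (4), the displacement during this crossing is $s_ig_i+O(\delta R)$. Applying $a_B$ gives
$$Rt_i=s_i\,a_B(g_i)+O(\delta R),\qquad\text{so}\qquad s_i=R\mu_i+O(\delta R).$$
The gaps take time $O(1)=O(\delta R)$. Hence, if a whole period takes time $s$, the displacement over it is $sg+O(\delta R)$. Since $s\ge R(t_0+t_1)/\beta$, the error is $O(\delta s)$.

Sum over the whole periods in $[0,t]$. The incomplete period adds a bounded error. We obtain (4) with $O(\delta)$ in place of $\delta$, which suffices. □

Suppose $P=\operatorname{conv}\{v_1,\dots,v_m\}$. For a continuous map $p:\mathcal B\to\mathbb R_+^m\setminus\{0\}$ write
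$$[p]=\sum_i p_iv_i\Big/\sum_i p_i.$$
Let $\mathcal R$ consist of those $p$ for which $[p]$ is realizable in $P$. This set contains the constant maps. It is closed under multiplication by positive continuous functions and under uniform limits that nowhere vanish. With $a(p)=\sum_i a_B(v_i)p_i$, Proposition 5.2 becomes
$$p,q\in\mathcal R\quad\Longrightarrow\quad t_0\frac p{a(p)}+t_1\frac q{a(q)}\in\mathcal R. \tag{5}$$

**Proposition 5.3.** *If $v_1,\dots,v_d$ is a basis of $V$, then $\mathcal R$ contains every continuous $p$ with positive components.*

*Proof.* The numbers $\xi\cdot v_i$ can be prescribed freely. In (5) take $\eta=0$, $\xi\cdot v_j=1$, and let $\xi\cdot v_i\downarrow0$ for $i\ne j$. This shows that
$$\{p\in\mathcal R:p_j\equiv1\}\ \text{ is convex for each }j. \tag{6}$$

Let $e_i$ be the coordinate vectors of $\mathbb R^d$. For $i\ne j$, let $\mathcal S_{ij}$ be the set of positive continuous functions $r$ on $\mathcal B$ with $re_i+e_j\in\mathcal R$. It contains the positive constants and is closed under positive uniform limits. Also
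$$r\in\mathcal S_{ij}\iff 1/r\in\mathcal S_{ji}. \tag{7}$$

*Sums.* By (6), $\mathcal S_{ij}$ is convex. Mixing with $e_j$ shows that it is closed under multiplication by constants in $(0,1)$. By (7) the same holds for constants greater than 1. Hence it is closed under addition.

*Quotients and products.* Let $i,j,k$ be distinct, $r\in\mathcal S_{ik}$ and $r'\in\mathcal S_{jk}$. By (6), the midpoint of $2Rre_i+e_k$ and $2Rr'e_j+e_k$ belongs to $\mathcal R$. Divide it by $R$ and let $R\to\infty$. We get $re_i+r'e_j\in\mathcal R$, that is,
$$r/r'\in\mathcal S_{ij}. \tag{8}$$
Taking $r'=1$ shows that $\mathcal S_{ij}$ does not depend on $j$; call it $\mathcal S_i$. By (7), both $\mathcal S_i$ and $\mathcal S_j$ consist of the reciprocals of the members of $\mathcal S_k$. Since $d\ge3$, all these sets are one set $\mathcal S$. By (8) it is closed under quotients, and therefore under products.

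*Coordinates of $B$.* Applying (5) to $e_i,e_j$ gives $a_B(v_j)/a_B(v_i)\in\mathcal S$ for every clock. Fix $\eta$ and $c$ with $c+\eta\cdot Bv_j>0$ on $\mathcal B$. Prescribe $\xi\cdot v_j=c$ and $\xi\cdot v_i=R$ for all $i\ne j$. For large $R$ this is a clock. Multiplying the quotient by $R$ and letting $R\to\infty$, we find
$$c+\eta\cdot Bv_j\in\mathcal S.$$
In particular, for large $c$, the set $\mathcal S$ contains all the functions $c\pm(Bv_j)_l$.

*Approximation.* The coordinates $(Bv_j)_l$ embed $\mathcal B$ in the cube $[-c,c]^{nd}$. A positive continuous function on $\mathcal B$ extends to a positive continuous function on this cube. The Bernstein polynomials of the extension are positive combinations of products of the functions $c\pm(Bv_j)_l$, and they converge uniformly. Thus $\mathcal S$ contains every positive continuous function.

Finally, $p/p_1$ is the average of the maps $(d-1)(p_j/p_1)e_j+e_1$, $2\le j\le d$. It belongs to $\mathcal R$ by (6). □

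**Proposition 5.4.** *For every compact convex $P\subset V$ with $0\notin P$, every continuous map $g:\mathcal B\to P$ is realizable in $P$.*

*Proof.* First let $P=\operatorname{conv}\{v_1,\dots,v_m\}$, where $m\ge d$ and any $d$ of the points are linearly independent. Let $g=[p]$ with all $p_i>0$. We use induction on $m$; the case $m=d$ is Proposition 5.3.

Let $m>d$. The cone generated by the $v_i$ is pointed, since $0\notin P$. It therefore has a two-dimensional face, and this face contains exactly two of the points, say $v_1,v_2$. Choose $\xi$ vanishing on these two and positive on all the others. Write $p=p'+p''$, where
$$p'=(p_1,0,p_3/2,\dots,p_m/2),\qquad p''=(0,p_2,p_3/2,\dots,p_m/2).$$
Both maps lie in $\mathcal R$ by induction. If $\xi_0$ is positive on $P$, then $(\xi+\lambda\xi_0,0)$ is a clock for $\lambda>0$. As $\lambda\to0$, the functions $a(p')$ and $a(p'')$ converge uniformly to the same positive function. So (5), with $t_0=t_1$, gives $p\in\mathcal R$.

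Now let $P$ and $g$ be arbitrary, and let $\delta$ be so small that $0\notin P_\delta$. By a partition of unity, $g$ is uniformly approximated by maps $[p]$ with finitely many points $v_i\in P$. Repeating points, and slightly changing the points and weights, we get a map of the kind just treated that is within $\delta$ of $g$ and has its points in $P_\delta$. A pattern realizing it with accuracy $\delta$ realizes $g$ with accuracy $2\delta$. □

It remains to join local patterns. A trajectory could linger along the boundary between two of them, where (4) gives no information. We prevent this by using cells whose boundaries are crossed transversally.

*Proof of Theorem 3.2.* It suffices to bound the integral in (3) by $\varepsilon$ when $t\le1$. Take $\mathcal B=\{A|_V:A\in\mathcal A\}$, and write $x=(y,u)$ for points of $\Omega$.

*Step 1: local patterns.* Fix $x_*=(y_*,u_*)\in\Omega$. Since $\mathbb R^n=V\oplus\mathbb Ry_*$, a matrix with $Ay_*=u_*$ is determined by $A|_V$. The rule
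$$g(A|_V)=G(y_*,A)\qquad(A\in\mathcal A,\ Ay_*=u_*)$$
thus defines a continuous map on a closed, possibly empty, subset of $\mathcal B$. Its values lie in a nonempty compact convex set $P\subset C(x_*)$, and $0\notin P$. Extend it continuously to $g:\mathcal B\to P$, by Tietze's theorem followed by projection onto $P$.

Let $\Lambda\ge1$ bound $\|\omega(y,A)\|$ when $(y,Ay)$ lies in some compact neighbourhood of $x_*$ in $\Omega$. Choose $0<\delta\le\varepsilon/(4\Lambda)$ with $P_\delta\subset C(x_*)$. Proposition 5.4 gives a pattern $f$ and a constant $c$ satisfying (4). On a sufficiently small neighbourhood $U$ of $x_*$ we have $P_\delta\subset C(x)$ for all $x\in\overline U$, and
$$\|\omega(y,A)\|\le\Lambda,\qquad |G(y,A)-g(A|_V)|\le\delta\qquad\text{if }(y,Ay)\in U. \tag{9}$$
The last inequality follows from compactness of $\mathcal A$ and continuity of $G$ and $g$.

Pass to a locally finite open refinement $\{U_j\}$ of this cover, each $U_j$ keeping the data of a neighbourhood that contains it. Denote its set $P_\delta$ by $K_j$, and put
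$$K(x)=\operatorname{conv}\bigcup\{K_j:x\in\overline U_j\}.$$
Then $K(x)$ is a compact subset of $C(x)$, and $K(x')\subset K(x)$ for $x'$ near $x$. A partition of unity gives a smooth map $F_0$ with $F_0(x)\in K(x)$.

Call a $C^1$ curve $x=(y,Ay)$ in $\Omega$ *admissible* if $A\in\mathcal A$, its duration is at most 1, and $\dot y\in K(x)$. The speeds $|\dot x|$ of admissible curves have a common bound $\nu$.

*Step 2: cells.* Given $x_*=(y_*,u_*)$, there is $\alpha>0$ with $u_*\cdot v\ge\alpha$ on $K(x_*)$. Take $r\le\alpha/(8\nu)$ so small that the closed ball of radius $2r$ about $x_*$ in $Y\times\mathbb R^n$ lies in some $U_j$, and $K(x)\subset K(x_*)$ on this ball. Consider the lens
$$E=\{x:\ |u_*\cdot(y-y_*)|<r^2-|x-x_*|^2\}.$$
Its boundary in $\Omega$ lies in the zero sets of
$$\psi_\pm=u_*\cdot(y-y_*)\pm(r^2-|x-x_*|^2).$$
Along an admissible curve inside the ball, $\dot\psi_\pm\ge\alpha-4r\nu\ge\alpha/2$.

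Consequently, for $\rho<r/2$, an admissible curve spends time $O(\rho)$ within distance $\rho$ of $\partial E$, with a constant independent of the curve. To see this, divide the time into intervals of length at most $r/(2\nu)$. On an interval where the curve comes that close to $\partial E$, it stays in the ball, so both $\psi_\pm$ increase at rate at least $\alpha/2$. Closeness to $\partial E$ requires one of them to be $O(\rho)$.

Every point has arbitrarily small lenses as neighbourhoods. Exhausting $\Omega$ by compact sets, we obtain a locally finite cover by lenses $E_1,E_2,\dots$. Let $g_k,f_k,\delta_k,c_k,\Lambda_k$ be the data of the set $U_j$ chosen for $E_k$. Take open neighbourhoods $N_k$ of $\partial E_k$ so thin that every admissible curve satisfies
$$\int_{\{t:\,x(t)\in N_k\}}2\|\omega\|\,dt\le\varepsilon2^{-k-2}. \tag{10}$$
Put $N=\bigcup N_k$ and $Q_k=E_k\setminus\bigcup_{l<k}\overline E_l$. The sets $Q_k$ are open and disjoint. The sets
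$$Q_k\setminus N=\overline E_k\setminus\Big(N\cup\bigcup_{l<k}E_l\Big)$$
are compact, and together with $N$ they cover $\Omega$.

*Step 3: the field.* Choose smooth functions $\zeta_k,\hat\zeta_k:\Omega\to[0,1]$ with compact support in $Q_k$, such that $\zeta_k=1$ on $Q_k\setminus N$ and $\hat\zeta_k=1$ near $\operatorname{supp}\zeta_k$. For numbers $R_k$ to be chosen, define on $\Omega$
$$F(y,u)=\sum_k\hat\zeta_k\,f_k\big(R_k(y-\bar y),R_ku\big)+\Big(1-\sum_k\hat\zeta_k\Big)F_0. \tag{11}$$
This map is smooth and $F(x)\in K(x)$. Extended by zero, it is a payoff field. Whatever the $R_k$ are, the solutions under consideration are admissible curves.

While $\hat\zeta_k=1$, a solution becomes an $A|_V$-motion of $f_k$ after space and time are stretched by $R_k$. On such an interval (4) gives
$$|\Delta y-\Delta t\,g_k(A|_V)|\le\delta_k\Delta t+c_k/R_k. \tag{12}$$

*Step 4: the estimate.* Let $t_k$ be the time spent in $Q_k$. Divide $[0,t]$ into $J_k$ equal intervals. The map $\zeta_k\omega$, extended by zero, is uniformly continuous on $Y\times\mathcal A$. Hence $J_k$ can be chosen, independently of the solution and of all the $R_l$, with two properties:

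- Replacing $\zeta_k\omega$ on each interval by its initial value changes $\int\zeta_k\omega(\dot y-g_k)$ by at most $\varepsilon2^{-k-3}$.
- If $\zeta_k\ne0$ at the start of an interval, then $\hat\zeta_k=1$ throughout it.

Choose $R_k$ with $J_k\Lambda_kc_k/R_k\le\varepsilon2^{-k-3}$. Then (12) yields
$$\Big|\int\zeta_k\omega(\dot y-g_k)\Big|\le\frac\varepsilon4t_k+\varepsilon2^{-k-2}.$$
By (9), replacing $g_k$ with $G$ adds at most $\varepsilon t_k/4$. Since $\sum t_k\le1$, the sum over $k$ is at most $3\varepsilon/4$. The remaining weight $1-\sum\zeta_k$ vanishes outside $N$, so by (10) it contributes at most $\varepsilon/4$. □

## 6. Choice of the Imitated Field. Verification of Correctness

We cannot simply let $G$ point at a solution of the game, because solutions may jump as $A$ varies. We use a moving target instead.

Let $A\in\mathcal N$. The functions $(Ay)_i-y\cdot Ay$ are convex on $Y$, bounded by 2, and have gradients of norm at most $3\sqrt n$. Thus $\Phi$ is convex, $3n$-Lipschitz and at most $2\sqrt n$. It is $C^1$ where it is positive. For $y,s\in Y$,
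$$(s-y)\cdot Ay\ge(s-y)\cdot As\ge-\Phi(s). \tag{13}$$

**Proposition 6.1.** *For $A\in\mathcal N$ and $0<h\le1$ there are $s(h)\in Y$, $W(h)\ge0$ and $s_A\in O(A)$ such that $s$, $s'$ and $W'$ are jointly continuous in $(h,A)$, and*
$$|s'|\le W',\qquad \Phi(s(h))\le3\sqrt n\,h,$$
$$|s(h)-s_A|\le W(h)\le\sqrt n\,\big(h+4\sqrt{\ln2n}\big).$$
*For fixed $A$, $W(h)\to0$ as $h\to0$.*

*Proof.* For $\gamma\in\mathbb R^n$ put
$$M(h,\gamma)=\max_{z\in Y}\Big\{\gamma\cdot z+h(1-|z|^2)-\frac{\Phi(z)}h\Big\},\qquad M_0(\gamma)=\max_{z\in O(A)}\gamma\cdot z.$$
By strict concavity the first maximizer $z$ is unique, and hence continuous in $(h,\gamma,A)$. The envelope theorem gives
$$\nabla_\gamma M=z,\qquad \partial_hM=1-|z|^2+\Phi(z)/h^2\ge0.$$
Comparison with points of $O(A)$ shows that
$$0\le M-M_0\le2|\gamma|_\infty+h,\qquad \Phi(z)\le h(2|\gamma|_\infty+h). \tag{14}$$
As $h\to0$, all limit points of $z$ lie in $O(A)$. Therefore $M\downarrow M_0$.

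Let $\gamma$ be a standard Gaussian vector, and define
$$s(h)=\mathbb Ez=\mathbb E[\gamma M],\qquad s_A=\mathbb E[\gamma M_0],\qquad W(h)=\mathbb E\big[|\gamma|(M-M_0)\big].$$
The two expressions for $s(h)$ agree by integration by parts. The point $s_A$ is the Steiner point of $O(A)$.

The derivative $\partial_hM$ is bounded when $h$ stays away from zero. Differentiation under the expectation thus gives the asserted continuity and $|s'|\le W'$. Clearly $|s(h)-s_A|\le W(h)$, and $W(h)\to0$ by dominated convergence. Convexity and (14) give $\Phi(s(h))\le3\sqrt n\,h$, whence $s_A\in O(A)$.

Finally, Jensen's inequality gives $\exp(\mathbb E|\gamma|_\infty^2/4)\le n\sqrt2$. The upper bound on $W$ follows from (14) and the Cauchy–Schwarz inequality. □

*Proof of Theorem 3.1.* Put $\kappa=\varepsilon/(20n^2)$. For $y\notin O(A)$ write $\Phi=\Phi(y)$, $u=Ay$, $h=\kappa\Phi^2$ and $s=s(h)$. Then $h\le\varepsilon/(5n)$ and
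$$\Phi(s)\le3\sqrt n\,\kappa\Phi^2\le\Phi/2,\qquad\text{so}\qquad |s-y|\ge\frac\Phi{6n}.$$
Let $\ell=(s-y)/|s-y|$. By convexity and (13),
$$\nabla\Phi\cdot\ell<0,\qquad u\cdot\ell\ge-18n^{3/2}\kappa\Phi=-0.9\,\varepsilon\Phi/\sqrt n. \tag{15}$$

The Brown–von Neumann direction $b=\varphi/\sum\varphi_i-y$ has $|b|\le\sqrt2$. Direct computation, as in [4], gives
$$u\cdot b=\frac{\Phi^2}{\sum\varphi_i}\ge\frac\Phi{\sqrt n},\qquad \Phi\,\nabla\Phi\cdot b=\Big(\sum\varphi_i\Big)(b\cdot Ab-u\cdot b)<0. \tag{16}$$

Define
$$L(y,A)=|y-s(h)|+W(h)\ge0.$$
Its gradient in $y$ is continuous on $Z$. For every $v\in V$ with $\nabla\Phi\cdot v\le0$,
$$\nabla L\cdot v=-\ell\cdot v+(\ell\cdot s'+W')\,\nabla h\cdot v\le-\ell\cdot v.$$
By (15) and (16), the vector $v=(1-2\varepsilon)\ell+\varepsilon b$ therefore satisfies $|v|<1$, $u\cdot v>0$, and
$$\nabla\Phi\cdot v<0,\qquad \nabla L\cdot v<-(1-4\varepsilon). \tag{17}$$
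Also $v_i\ge0$ whenever $y_i=0$. Adding a small positive multiple of $\bar y-y$ gives a vector of $C(y,Ay)$ satisfying (17).

These conditions are convex in $v$ and persist when $(y,A)$ is changed slightly. A partition of unity on $Z$ gives a continuous $G(y,A)\in C(y,Ay)$ satisfying (17).

Apply Theorem 3.2 with $\mathcal A=\mathcal N$ and $\omega=(\nabla L,\nabla\ln\Phi)$. As long as a solution avoids $O(A)$,
$$0\le L(y(t),A)\le L(y_0,A)-(1-5\varepsilon)t+\varepsilon,\qquad \Phi(y(t))\le e^{\varepsilon(1+t)}\Phi(y_0). \tag{18}$$
So the solution arrives at $O(A)$ at a moment
$$\tau\le\frac{L(y_0,A)+\varepsilon}{1-5\varepsilon}\le2\big(\sqrt2+0.01+4\sqrt{n\ln2n}+0.1\big)\le10\sqrt{n\ln2n}.$$
Since $L(y_0,A)\le|y_0-s_A|+2W(\varepsilon)$, the second estimate of the theorem follows as well.

No solution can leave $O(A)$. Otherwise we could apply the last inequality in (18) from moments tending to a moment of departure, and conclude that $\Phi$ stays zero. On $O(A)$ the field vanishes, so the solution is constant after $\tau$. □

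*Proof of Theorem 3.3.* Let $\mathcal A$ consist of the symmetric games with entries in $[-1,1]$. The distance $D(y,A)$ from $y$ to $O(A)$ is lower semicontinuous, because $O$ has a closed graph.

Let $\ell$ be the unit vector from $y\notin O(A)$ towards the nearest optimal strategy. Convexity gives $\nabla\ln\Phi\cdot\ell\le-1/D$. By (13), $\ell$ lies in the closure of $C(y,Ay)$. So some $v\in C(y,Ay)$ satisfies
$$\nabla\ln\Phi\cdot v<-\frac1{2D}.$$
By lower semicontinuity of $D$, this condition persists near $(y,A)$. A partition of unity gives a continuous $G$ satisfying it.

Apply Theorem 3.2 with $\omega=\nabla\ln\Phi$ and $\varepsilon=1/6$, and call the resulting field $F_1$. Since $D\le\sqrt2$, its solutions satisfy
$$\ln\Phi(y(t))\le\ln\Phi(y_0)+\frac16-\int_0^t\frac{dt'}{4D}.$$
Hoffman's theorem [14] bounds the distance to a nonempty polyhedron by a constant times the violation of its defining inequalities. Hence $D\le c_A\Phi$ on $Y$ for some $c_A>0$. With $I(t)=\int_0^t dt'/\Phi$ we obtain
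$$\Phi(y(t))\le2\Phi(y_0)\,e^{-I(t)/(4c_A)}. \tag{19}$$
Therefore both $\int dt=\int\Phi\,dI$ and $\int\Phi^{-1/2}dt=\int\Phi^{1/2}dI$, taken over the part of the trajectory outside $O(A)$, are finite.

The field $F=\sqrt\Phi\,F_1$ is continuous on $Y\times\mathbb R^n$ and $C^1$ on $\Omega$. It traverses the same curves in the finite time $\int\Phi^{-1/2}dt$. As before, (19) prevents departure from $O(A)$, which gives forward uniqueness. □

The construction gives no useful bound on the numbers $R_k$ in (11). The theorems concern the duration of the exact motion and imply no bound on the cost of integrating it numerically.

## 7. Some Examples

**Example 1.** Let $A$ be the $5\times5$ circulant matrix with first row $(0,1,-1,1,-1)$. Its kernel is spanned by $\bar y$, which is the unique optimal strategy of $\lambda A$ for every $0<|\lambda|\le1$. By Proposition 2.1, each nonconstant trajectory of (1) has infinite length. The field $F_\varepsilon$ solves all these games within one time bound, without being told the sign or size of $\lambda$. For each $\lambda$, its arrival time tends to $|y_0-\bar y|<1$ as $\varepsilon\to0$.

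**Example 2.** For $|\lambda|\le1$ let
$$A_\lambda=\begin{pmatrix}0&1&-1&-1\\-1&0&1&1\\1&-1&0&\lambda\\1&-1&-\lambda&0\end{pmatrix}.$$
The unique optimal strategy is $(\frac13,\frac13,\frac13,0)$ for $\lambda>0$ and $(\frac13,\frac13,0,\frac13)$ for $\lambda<0$. For $\lambda=0$ the whole segment between them is optimal. Along this segment all payoffs are at most $|\lambda|/3$ in absolute value, so the signal that distinguishes its ends can be arbitrarily weak. Nevertheless, by Theorem 3.1 one equation of the form (2) reaches an exact optimal strategy before $t=29$, for every $\lambda$ and every initial strategy.
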